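# THE PRICE OF A SPEEDUP: ROUNDS AND QUERIES ON A RANDOM-ORACLE CHAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Plan Before You Denoise* models a serial instruction as a chain of $L$ independent random functions on $M$ addresses. It proves that predicting the final bit with constant advantage in $R<L$ rounds takes $\Omega(M)$ queries. We determine how far this bound can be raised, for classical algorithms and any fixed accuracy strictly between $1/2$ and $1$. (1) *Order*: for all $M\ge2$ and $1\le R<L$, the optimal number of queries is $\Theta(MS\ln(1+\min\{R,S\}))$, where $S=\lceil\min\{L,M\}/R\rceil$. (2) *Constant*: if $R=L^{\beta+o(1)}$ with $0<\beta<1$, and $M\ge L^{10}$, the optimum is $(\kappa(\beta)+o(1))ML\ln L/R$. The function $\kappa$ is explicit, does not depend on the accuracy, and has phase transitions at $\beta=1/4$ and $\beta=1/3$. (3) *Width*: when $L\le M$ and $M/L\le B\le ML$, the best speedup from $B$ queries per round is $\sqrt{BL/M}$ divided by an explicit square-root-logarithmic factor, up to constants. The lower bounds hold against fully adaptive algorithms.

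## 1 INTRODUCTION

An image generator that must work out an instruction has many parallel operations and few sequential ones. Anonymous (2026) studies this imbalance on a random-oracle chain, in which each table returns the address to look up in the next. Theorem 2 of that paper states that $Q$ queries in $R<L$ rounds predict the final bit $Y$ with probability at most
$$\frac12+\frac{Q}{2M}.\tag{1}$$
It is the basis for that paper's conclusion that width does not replace depth.

**The round–query gap.** Bound (1) charges the same price for saving one round as for saving nearly all of them. At the other extreme, a deterministic algorithm that is correct on every input needs $(L-R)M+R$ queries (Huseynzade, 2025). These bounds can differ by a factor of order $L$. The random chain lies between them because paths through random functions merge. A path started from a wrong guess may join the true chain, and work done on it ahead of time then becomes useful.

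**Constraints on guessing.** Three facts limit this kind of speculation. The last two need $M$ to be large relative to the other parameters, as quantified in Section 4.

1. **Order.** Each occasion on which the chain is read out of order costs $M$ queries on average.
2. **Length.** Knowing $k$ steps ahead from a constant fraction of the addresses costs about $2M\ln k$ queries, however small that constant is.
3. **Coverage.** Suppose a stretch of slightly more than $R$ tables receives $cM$ queries, with $c$ below about $2\ln R$. With probability roughly $e^{-c}$ or more, the algorithm still has a long piece of the chain to read when it arrives there.

**Contributions.**

- **The tradeoff for all parameters.** We determine the query complexity at fixed accuracy up to constant factors (Theorem 1).
- **A sharp threshold with three phases.** For $R=L^{\beta+o(1)}$, $0<\beta<1$, and $M\ge L^{10}$, we determine the leading constant (Theorem 2).
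- **The exchange rate between width and depth.** We determine, up to constants, the number of rounds needed at a given width (Corollary 1).

## 2 SETUP

**The chain.** Let $M,L\ge2$. The *tables* $O_1,\dots,O_{L-1}:[M]\to[M]$ and $O_L:[M]\to\{-1,1\}$ are independent and uniformly random. Put $\theta_0=1$, $\theta_i=O_i(\theta_{i-1})$ and $Y=O_L(\theta_{L-1})$. Write $O_{i\to j}=O_j\circ\cdots\circ O_{i+1}$.

**Algorithms.** A query reads one *entry* $(i,x)$, whose value is $O_i(x)$. The queries of a round may depend on all answers from earlier rounds. For $0<\alpha<1/2$, let $Q_\alpha(M,L,R)$ be the least $Q$ such that some algorithm, using at most $R$ rounds and $Q$ queries on every run, has $\Pr(\widehat Y=Y)\ge\frac12+\alpha$. In lower bounds we fix the algorithm's coins and assume that it repeats no query.

**Paths.** The *path* from address $x$ at *position* $i$ is the sequence of entries $(i+1,x),(i+2,O_{i+1}(x)),\dots$. Its *head* is its first unrevealed entry. Its *known length* is the number of entries before the head. The *chain* is the path from $\theta_0$ at position $0$. Let $t_i$ be the round in which $(i,\theta_{i-1})$ is queried, with $t_i=\infty$ if it never is. The algorithm *traces* the chain if every $t_i$ is finite.

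**Generation.** An image that encodes $Y$ can be decoded without further queries (Anonymous, 2026, Proposition 1), and a predicted bit can be rendered without further queries. Our results therefore also hold for generation in that model.

## 3 THE ROUND–QUERY GAP AND WHAT CLOSES IT

Put $\ell=\min\{L,M\}$ and $S=\lceil\ell/R\rceil$. The chain forgets its starting address after $O(M)$ steps, so $\ell$ is its effective length and $S$ is the speedup sought. All proofs are in Appendix B.

### 3.1 Finding 1: A speedup costs a linear factor and a logarithm

**Theorem 1 (Round–query tradeoff).** *Fix $\alpha\in(0,1/2)$. For all $M\ge2$ and $1\le R<L$,*
$$Q_\alpha(M,L,R)=\Theta_\alpha\big(MS\ln(1+\min\{R,S\})\big).$$

Thus the $\Omega(M)$ bound from (1) has the right order exactly when $S$ is bounded.

### 3.2 Finding 2: The threshold is sharp and has three phases

**Theorem 2 (Leading constant).** *Fix $\alpha\in(0,1/2)$ and $\beta\in(0,1)$. Let $L\to\infty$ with $R=L^{\beta+o(1)}$ and $M\ge L^{10}$. Then*
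$$Q_\alpha(M,L,R)=(\kappa(\beta)+o(1))\,\frac{ML\ln L}{R},\qquad
\kappa(\beta)=\begin{cases}2\beta,&\beta\le1/4,\\ 1-2\beta,&1/4\le\beta\le1/3,\\ (1-\beta)/2,&\beta\ge1/3.\end{cases}$$

Since $\kappa$ does not depend on $\alpha$, the best accuracy rises from $\frac12+o(1)$ to $1-o(1)$ as the budget crosses this value. We have not optimized the exponent $10$.

### 3.3 Finding 3: Width buys depth at a square-root rate

**Corollary 1 (Rounds at a given width).** *Fix $\alpha\in(0,1/2)$ and allow $B\ge1$ queries per round. The least number of rounds giving accuracy $\frac12+\alpha$ is $\Theta_\alpha(\ell)$ if $B\le M/\ell$. If $M/\ell\le B\le M\ell$, it is*
$$\Theta_\alpha\left(\sqrt{\frac{M\ell}{B}\,\ln\Big(2+\min\Big\{\frac{B\ell}{M},\frac{M\ell}{B}\Big\}\Big)}\right).$$

## 4 THEORETICAL ANALYSIS

### 4.1 Order constraint: what a shortcut costs

Call $i<L$ a *descent* if $t_{i+1}\le t_i<\infty$, and let $N$ be the number of descents.

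**Proposition 1.** *An algorithm with $Q$ queries and $R<L$ rounds satisfies*
$$\mathbb EN\le\frac QM,\qquad \Pr(\text{trace})\le\frac{Q}{M(\lceil L/R\rceil-1)}.$$
*For any number of rounds, $\Pr(\widehat Y=Y)\le\frac12+\frac12\Pr(\text{trace})+\frac32\sqrt{L/M}$.*

This gives the factor $S$ in Theorem 1. The logarithm requires the next two constraints.

### 4.2 Length constraint: what looking ahead costs

**Proposition 2.** *For each $\varepsilon\in(0,1/10]$ there are $k_0$ and $C_\varepsilon$ with the following property. Let $k\ge k_0$ and $j+k<L$. For any algorithm, with probability at least $1-C_\varepsilon k^6/M$, both statements below hold.*

*(a) After every round, if tables $j+1,\dots,j+k$ have received at most $(2-\varepsilon)M\ln k$ queries, then at most $\varepsilon M/2$ addresses at position $j$ have known length at least $k$.*

*(b) Any collection of at most $2M/k^3$ fibres of $O_{j\to j+k}$ contains at most $\varepsilon M/2$ addresses.*

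Following all $M$ addresses for $k$ steps costs about $2M\ln k$. By (a), settling for a small constant fraction of them saves almost nothing.

### 4.3 Coverage constraint: what must be left unread

**Definition 1.** Fix $\varepsilon\in(0,1/10]$. Integers $k,m$ and a real $c>0$ are *admissible* if
$$k\ge\max\{k_0,2/\varepsilon\},\qquad m\ge k^3,\qquad c\le(2-\varepsilon)\ln k,\qquad (c/\varepsilon+1)k\le\varepsilon R.$$
For such parameters put
$$w=\lceil(1+2\varepsilon)R\rceil,\qquad H=\frac{c+\min\{c,2w/m\}}{1-2\varepsilon},\qquad \eta=\frac{C_\varepsilon wk^6}{M}+3\sqrt{\frac{me^HL}{M}}.$$
A *window* consists of tables $a+1,\dots,a+w$, where $a\ge1$ and $a+w<L$. Its *arrival time* is $\tau=\max_{i\le a}t_i$. It is *cheap* if it receives at most $cM$ queries during the run. It has a *gap* if $\tau\le R$ and at least $\varepsilon R$ of its tables have $t_i>\tau$.

**Theorem 3 (Cheap windows have gaps).** *For admissible parameters, any $R$-round algorithm and any window,*
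$$\Pr(\text{gap})\ge e^{-H}\big(\Pr(\tau\le R\text{ and the window is cheap})-\eta\big).$$

The difficulty is adaptivity. The algorithm sees which speculative paths have stalled and can spend more on them. The proof shows that, before it arrives, it cannot tell whether the true chain is among them.

Crossing a gap takes rounds or descents, which limits the number of gaps.

**Corollary 2.** *Take admissible parameters and let $n=\lfloor(L-2)/w\rfloor\ge1$. If an $R$-round algorithm with at most $(1-\varepsilon)cnM$ queries traces the chain with probability $p$, then*
$$n\,e^{-H}(\varepsilon p-\eta)\le1+\min\Big\{R,\ \sqrt{(c+1)n/\varepsilon}\Big\}.\tag{2}$$
*This also holds if the last table takes values in $[M]$.*

## 5 STRATEGIES: GUESS IN PARALLEL, REPAIR IN SEQUENCE

A *launch of size $K$* starts walkers at addresses $1,\dots,K$ of one position and advances each by one table per round. Walkers that meet share their queries from then on. The figures below are leading-order values in the regime of Theorem 2.

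### 5.1 Enumerate leaves no gaps

Launch all $M$ addresses at every $R$-th position. About $2M/v$ walkers remain after $v$ steps, so each launch costs $2M\ln R$. This is optimal for $\beta\le1/4$.

### 5.2 Sample trades cost for gaps

A launch of size $\Lambda M/R$ costs $2M\ln\Lambda$ and misses the chain with probability about $\Lambda^{-2}$. A cost of $cM$ thus gives a miss probability of $e^{-c}$, which is the rate in Theorem 3.

### 5.3 Sample + Repair tolerates some gaps

Reserve a small fraction of the rounds, and use Enumerate to repair the missed stretches from left to right. There is time for about $R$ repairs. Making $g$ repairs costs about $Mg^2\ln L$, so about $\sqrt S$ of them are affordable. The launches should therefore miss with probability about $\min\{R,\sqrt S\}/S$. The two branches of this minimum give the second and third phases of Theorem 2, and they match the two branches of (2).

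## 6 CONCLUSION

At fixed accuracy, the $\Omega(M)$ bound for the random-oracle chain can be raised by a factor of order $S\ln(1+\min\{R,S\})$ and no further. In the regime of Theorem 2, the optimum is attained by enumeration, by repair limited by time, or by repair limited by cost, according to the number of rounds. These results concern classical queries to the oracle model and make no claim about trained networks. The leading constant remains open when $M$ is comparable to $L$.

## A Related work

### A.1 Sequentiality of random oracles

The problem and bound (1) are taken from Anonymous (2026). Similar bounds support proofs of sequential work, both classical (Cohen & Pietrzak, 2018) and quantum (Chung et al., 2021). They control the probability of finding any shortcut, and become vacuous once one shortcut is affordable. Our theorems address the budgets beyond that point. Kogan et al. (2017) study chains of independent random functions for the different task of inversion.

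### A.2 Pointer chasing with few rounds

Huseynzade (2025) determines the deterministic worst-case cost and asks for the bounded-error cost. We determine the bounded-error cost on uniformly random tables, which is a lower bound for the worst case. Carolan et al. (2024) prove a randomized lower bound of $\Omega(\min\{k,N/(pk)\})$ rounds for $k$ steps through a single table of size $N$ at width $p$. They use random permutations, whose paths do not merge.

### A.3 Coalescence and borrowed tools

The shrinking of images in Lemma 2 is classical (Kingman, 1982; Flajolet & Odlyzko, 1989), and the martingale in Lemma 1 is the Wright–Fisher martingale. Enumerate is the convergence optimization of Mytkowicz et al. (2014). Parallel simulation from guesses that later coalesce appears in Neal (2002). Discarding the distant past follows Propp & Wilson (1996). The exponential clocks in Appendix B.4 are in the style of Sellke (1983), and Corollary 1 uses the scheduling argument of Brent (1974). To our knowledge, Proposition 2, Theorem 3 and the resulting tradeoffs are new.

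## B Theoretical analysis and proofs

### B.1 Two lemmas on random tables

**Lemma 1 (Averaging).** *Let $a<L$, let $\xi:[M]\to[-1,1]$ be random, and put $b_i=M^{-1}\sum_x\xi(O_{i\to a}(x))$ for $0\le i\le a$.*

*(i) If $\xi$ is independent of $O_1,\dots,O_a$, then*
$$\mathbb E\big[\max_i(b_i-b_a)^2\mid\xi\big]\le\frac{4a}{M^2}\sum_y\xi(y)^2.$$

*(ii) Suppose a $\sigma$-field $\mathcal F$ determines $\xi$, a set of revealed entries, and their values. Suppose that given $\mathcal F$ the other entries of tables $1,\dots,a$ are independent and uniform. On the event that the path from $x$ at position $0$ has its head in a table $I\le a$,*
$$\mathbb E[\xi(O_{0\to a}(x))\mid\mathcal F]=\mathbb E[b_I\mid\mathcal F].$$

*Proof.* (i) Condition on $\xi$ and expose $O_a,O_{a-1},\dots$ in turn. Given the tables after $i$, the number $b_{i-1}$ averages $M$ independent uniform samples of the function $\xi\circ O_{i\to a}$, whose mean is $b_i$. So $b_a,b_{a-1},\dots$ is a martingale. Each increment has second moment at most $M^{-2}\sum_y\xi(y)^2$. Apply Doob's $L^2$ inequality.

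(ii) Given $\mathcal F$, the value of the head is uniform and independent of tables $I+1,\dots,a$. □

**Lemma 2 (Coalescence).** *Start walkers at $K$ distinct addresses, and let $X_v$ be the number of addresses they occupy after $v$ of the $[M]$-valued tables. Put $z_0=K/M$ and $z_{v+1}=1-e^{-z_v}$. Then:*

*(i) $v/2\le1/z_v-1/z_0\le v/2+vz_0/12$;*

*(ii) $\mathbb EX_v\le1+Mz_v$;*

*(iii) $\|X_v/M-z_v\|_2\le2v/\sqrt M$.*

*In addition, (iv) $\mathbb E|O_{i\to i+v}^{-1}(y)|^2\le v+1$ for each $y$ and $i+v<L$.*

*Proof.* (i) We have $(1-e^{-z})^{-1}-z^{-1}=\frac12+\frac12(\coth\frac z2-\frac2z)\in[\frac12,\frac12+\frac z{12}]$, and $z_v$ decreases.

(ii) We have $\mathbb E[X_{v+1}\mid X_v]=M(1-(1-1/M)^{X_v})$. Put $y_v=(X_v-1)/(M-1)$. Since $(1-1/M)^{M-1}\ge e^{-1}$, it follows that $\mathbb E[y_{v+1}\mid X_v]\le1-e^{-y_v}$. Jensen's inequality and $y_0\le z_0$ give $\mathbb Ey_v\le z_v$.

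(iii) Given $X_v$, the variable $X_{v+1}/M$ has standard deviation at most $M^{-1/2}$, by bounded differences. Its mean is within $1/M$ of $1-e^{-X_v/M}$. The map $z\mapsto1-e^{-z}$ is $1$-Lipschitz on $[0,1]$, so the errors add.

(iv) Two distinct walkers merge within $v$ steps with probability at most $v/M$. Sum over pairs and use symmetry in $y$. □

### B.2 Order constraint: Proposition 1

Condition on $O_1,\dots,O_{i-1}$, which fixes the chain's entry in table $i$. The event $t_i=r$ is determined by answers from before round $r$. So is the set of entries of table $i+1$ queried in rounds up to and including $r$. On that event, $\theta_i$ is still uniform given those answers. Hence $\Pr(i\text{ is a descent})$ is at most $1/M$ times the expected number of queries to table $i+1$. Summing gives $\mathbb EN\le Q/M$.

If the chain is traced, the descents cut $t_1,\dots,t_L$ into $N+1$ strictly increasing runs, each of length at most $R$. So $N\ge\lceil L/R\rceil-1$, and Markov's inequality gives the second claim.

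Let $T$ be the final transcript. Then $\Pr(\widehat Y=Y)\le\frac12+\frac12\mathbb E|\mathbb E[Y\mid T]|$. If the chain's head is in table $L$, then $\mathbb E[Y\mid T]=0$. If it is in a table $I<L$, Lemma 1(ii) with $a=L-1$, $\xi=O_L$ and $\mathcal F=\sigma(T,O_L)$ gives $\mathbb E[Y\mid T]=\mathbb E[b_I\mid T]$. Finally, Lemma 1(i) gives
$$\mathbb E\max_i|b_i|\le M^{-1/2}+2\sqrt{L/M}\le3\sqrt{L/M}.\qquad\square$$

### B.3 Length constraint: Proposition 2

Condition on the tables outside $j+1,\dots,j+k$ and renumber so that $j=0$. We may assume $M\ge k^6$. Put $\gamma=\varepsilon^2/1600$ and $\zeta=\gamma\varepsilon/16$. We choose an integer $A$ large in terms of $\varepsilon$, and then $k_0$ large in terms of both.

Consider pairs $(s,u)$ with $s\ge0$ and $A(s+1)\le u<k$. For each pair put
$$v=u-s,\qquad K=\Big\lceil\frac{100M}{\varepsilon v}\Big\rceil,\qquad \pi_i(y)=\frac{|O_{i\to u}^{-1}(y)|}{M}.$$
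Note that $v\ge A$, $s/v\le1/(A-1)$ and $K\le200M/(\varepsilon v)\le M$. Define
$$D=\sum_y\max_{0\le i\le s}|\pi_i(y)-\pi_s(y)|,\qquad \Phi=\sum_y\min\{\pi_s(y),1/K\}.$$
Also define $\Psi=M^{-1}\sum_y\big(|O_{0\to k}^{-1}(y)|-k^2\big)_+$.

**Step 1: Expectations.** Apply Lemma 1(i) to the indicator of each fibre of $O_{s\to u}$. Given the tables after $s$, the term $y$ of $D$ has mean at most $2\sqrt{s\pi_s(y)/M}$. By Lemma 2, the expected number of nonempty fibres is at most $3M/v$. Cauchy–Schwarz gives
$$\mathbb ED\le4\sqrt{s/v}\le\zeta/2.$$

A uniformly random $K$-set at position $s$ meets the fibre of $y$ with probability at most $\min\{K\pi_s(y),1\}$. Lemma 2(i) gives $z_v\ge(2-\varepsilon/8)/v$ when $A$ is large. Lemma 2(iii) and $M\ge k^6$ then give
$$K\,\mathbb E\Phi\ge\mathbb EX_v\ge Mz_v-2v\sqrt M\ge(2-\varepsilon/4)M/v.\tag{3}$$

Finally, $(x-t)_+\le x^2/(4t)$ and Lemma 2(iv) give $\mathbb E\Psi\le1/k$.

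**Step 2: Concentration.** Fix an entry $(i,x)$. For $i'<i$, let $Z_{i'}$ count the addresses at position $i'$ whose paths use it, and put $Z=\max_{i'}Z_{i'}$. Lemma 2(iv) gives $\mathbb EZ^2\le\sum_{i'}\mathbb EZ_{i'}^2\le k^2$.

Resampling this entry changes each $\pi_{i'}$ by at most $Z/M$ in at most two coordinates, and these coordinates are the same for every $i'$. So $D$ and $\Phi$ change by at most $4Z/M$. The same holds for $\Psi$. By the Efron–Stein inequality, each of them has variance at most
$$\tfrac12\cdot kM\cdot16k^2/M^2=8k^3/M.$$

Let $\mathcal F_r$ be generated by the transcript through round $r$ and all tables after $s$. Put $\bar D_r=\mathbb E[\min\{D,1\}\mid\mathcal F_r]$, so that $\bar D_r\le\zeta+\Pr(D>\zeta\mid\mathcal F_r)$. Apply Chebyshev's inequality to $D$, $\Phi$ and $\Psi$, and Doob's maximal inequality to the martingale $\Pr(D>\zeta\mid\mathcal F_r)$. There are at most $k^2$ pairs. With probability $1-O_\varepsilon(k^5/M)$, for all pairs and all $r$,
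$$\bar D_r\le2\zeta,\qquad\Phi\ge\mathbb E\Phi-\gamma,\qquad\Psi\le\varepsilon/4.\tag{4}$$
Assume (4). Any $2M/k^3$ fibres contain at most $2M/k+M\Psi\le\varepsilon M/2$ addresses, which proves (b).

**Step 3: Known paths cannot be aimed at queried addresses.** Fix a round $r$. Let $h_i$ be the fraction of addresses at position $0$ whose known length is at least $i$. Let $V$ be the set of addresses queried so far in table $u+1$.

Apply Lemma 1(ii) with $a=s$, $\mathcal F=\mathcal F_r$ and $\xi=\mathbf 1_V\circ O_{s\to u}$. Here $b_i=\pi_i(V)$ and $|b_i-b_s|\le\min\{D,1\}$. Also $b_s$ is $\mathcal F_r$-measurable.

Split the average $\mathbb E[b_0\mid\mathcal F_r]$ by starting address. Addresses of known length at least $s$ contribute at least $h_{u+1}$ in total. Each other address has conditional mean at least $b_s-\bar D_r$. Hence
$$b_s+\bar D_r\ge\mathbb E[b_0\mid\mathcal F_r]\ge h_{u+1}+(1-h_s)(b_s-\bar D_r),$$
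and so $h_{u+1}\le h_s\,\pi_s(V)+2\bar D_r$.

Call $u$ *thin* if $|V|\le(2-\varepsilon/2)M/u$. For thin $u$, (3) and (4) give
$$1-\pi_s(V)\ge\Phi-\frac{|V|}{K}\ge\frac{\varepsilon M}{4vK}-\gamma\ge\gamma.$$
Therefore
$$h_{u+1}\le(1-\gamma)h_s+\gamma\varepsilon/4.\tag{5}$$

**Step 4: Iteration over scales.** Under the budget in (a), the sum of $1/u$ over non-thin $u\in[1,k)$ is at most $(1-\varepsilon/4)\ln k$. The sum over thin $u$ is therefore at least $(\varepsilon/4)\ln k$.

Set $s_0=0$. Let $u_t$ be the least thin index that is at least $A(s_{t-1}+1)$, and set $s_t=u_t+1$. Each stage uses or skips thin indices whose reciprocals sum to $O(\ln A)$. For any fixed $t$ and large $k$, the construction thus continues for $t$ stages. Choose $t$ with $(1-\gamma)^t\le\varepsilon/4$. Iterating (5) gives $h_k\le h_{s_t}\le\varepsilon/2$. □

### B.4 Coverage constraint: Theorem 3

We may assume $m\le M$, since otherwise $\eta>1$.

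**Step 1: Tame rounds.** Call a round *tame* if, at its end, the window has received at most $cM$ queries and the following hold at every position $i$ with $a<i\le a+w-k$.

- At most $\varepsilon M/2$ addresses have known length at least $k$.
- For any set of at most $2M/m$ entries, at most $\varepsilon M/2$ addresses have known length below $k$ and head in that set.

Tameness is determined by the queries and answers inside the window. Let $\mathcal E$ be the event that $\tau\le R$ and rounds $1,\dots,\tau$ are tame.

Addresses of known length below $k$ that share a head lie in one fibre of $O_{i\to i+k}$. Proposition 2 and a union bound over positions therefore give
$$\Pr(\mathcal E)\ge\Pr(\tau\le R,\ \text{cheap})-C_\varepsilon wk^6/M.\tag{6}$$

**Step 2: Generating the window from clocks.** Partition $[M]$ into $m$ classes of size at most $2M/m$, and fix a class $U$. Draw all tables outside the window. Independently, give each $y\in U$ an exponential clock $W_y$ of mean one. Call the path from $y$ at position $a$ a *particle*. It is *active* until it is killed or its head passes table $a+w-k$.

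Run the algorithm, revealing each round's answers one at a time in decreasing order of table. A window entry that is not an active head gets a fresh uniform value.

Suppose instead that the entry lies in table $i$ and is the head of an active particle. Call table $i+1$ *sparse* if at most $\varepsilon M$ of its entries are revealed, and *dense* otherwise. Let $\Gamma$ be the set of addresses at position $i$ whose path satisfies at least one of these conditions:

- it has the same head as another active particle;
- table $i+1$ is sparse and its known length is at least $1$;
- table $i+1$ is dense and its known length is at least $k$.

Put $f=|\Gamma|/M$ and charge the particle $-\ln(1-f)$. If its total charge now reaches its clock, kill it and draw the value uniformly from $\Gamma$. Otherwise draw the value uniformly from $[M]\setminus\Gamma$. The first condition keeps active heads distinct, so this rule is well defined.

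Stop at the first of the following moments:

1. the window's answers in some round have been revealed and show that the round is not tame (its answers in tables $1,\dots,a$ are then still unrevealed);
2. round $\tau$ ends;
3. round $R$ ends without arrival.

Case 2 is exactly $\mathcal E$. In that case, if $\theta_a$ is an active particle, deactivate all the others and keep revealing its head by the same rule until it is no longer active. Call this the *continuation*. The algorithm does not see it. In all cases, finish by filling the remaining entries uniformly and letting the algorithm run to its end.

Condition on the outside tables and the values revealed so far. By memorylessness, the residual clocks of the active particles are independent exponentials of mean one. A kill therefore has probability exactly $f$, and every revealed value is uniform. So the tables have their correct joint law.

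**Step 3: A large clock forces a gap.** Suppose that $\mathcal E$ holds, $\theta_a\in U$ and $W_{\theta_a}>H$. Let $\rho_i$ be the fraction of table $i$ queried by the end of round $\tau$. The $\rho_i$ sum to at most $c$ over the window.

Whenever the particle steps from table $i$, all later tables are as they stand at the end of a tame round. If table $i+1$ is dense, tameness gives $f\le\varepsilon<\rho_{i+1}$. If it is sparse, $\Gamma$ consists of the revealed entries and the other active heads in that table. There are at most $2M/m$ such heads, and the address of each is the value of a queried entry of table $i$. In both cases,
$$f\le\min\{\rho_{i+1},\varepsilon\}+\min\{\rho_i,2/m\}\le2\varepsilon.$$
Each table is stepped from at most once, and $-\ln(1-f)\le f/(1-2\varepsilon)$. The total charge, including the continuation, is thus at most $H$. The particle is never killed.

Now count its entries in tables $a+1,\dots,a+w-k$. Each is either its head at some time or is skipped by a step into a dense table. There are at most $c/\varepsilon$ dense tables, so at most $ck/\varepsilon$ entries are skipped.

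At most one of its heads is revealed per round, because each new head lies in a table whose answers for that round are already revealed. Hence at least
$$w-k-ck/\varepsilon-R\ge\varepsilon R$$
of its heads are revealed in the continuation. None of these was queried by round $\tau$, so the window has a gap.

**Step 4: The algorithm cannot avoid large clocks.** Put $\xi(y)=\mathbf 1\{y\in U,\ W_y>H\}$ and $\delta=e^{-H}|U|/M$. The function $\xi$ is independent of $O_1,\dots,O_a$, and $\theta_a$ is uniform. So $\mathbb E\xi(\theta_a)=\delta$. Also $b_a$ has mean $\delta$ and variance at most $\delta/M$. Lemma 1(i) gives
$$\mathbb E\max_i|b_i-\delta|\le3\sqrt{\delta L/M}.$$

Fix the clocks, the auxiliary randomness of Step 2, and the tables after the window. The process up to the stop is then a decision tree on tables $1,\dots,a$. So Lemma 1(ii) applies to the $\sigma$-field generated by these data and the answers revealed up to the stop.

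This $\sigma$-field determines $\mathcal E$. On $\mathcal E^c$, the chain's head at the stop lies in a table $I\le a$. Therefore
$$\mathbb E[\xi(\theta_a);\mathcal E^c]=\mathbb E[b_I;\mathcal E^c]\le\delta\Pr(\mathcal E^c)+3\sqrt{\delta L/M}.$$
Subtracting this from $\mathbb E\xi(\theta_a)=\delta$ and using Step 3 gives
$$\Pr(\text{gap},\ \theta_a\in U)\ge\delta\Pr(\mathcal E)-3\sqrt{\delta L/M}.$$

Both probabilities depend only on the law of the tables, so we may sum over the $m$ classes. The values of $\delta$ sum to $e^{-H}$, and their square roots sum to at most $\sqrt{me^{-H}}$. Together with (6), this proves the theorem. □

**Proof of Corollary 2.** Put $a_j=1+(j-1)w$ and $\tau_j=\max_{i\le a_j}t_i$ for $1\le j\le n+1$. The positions $a_1,\dots,a_n$ define $n$ disjoint windows. On every run at least $\varepsilon n$ of them are cheap. By Theorem 3, the expected number of gaps is at least the left side of (2).

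At most one window has $\tau_j\le R<\tau_{j+1}$. Let $G$ count the other windows with gaps. For each of them put $\Delta_j=\tau_{j+1}-\tau_j\ge1$, and let $N_j$ be the number of descents inside it.

The query times in such a window form $N_j+1$ strictly increasing runs. Each run has at most $\Delta_j$ terms in $(\tau_j,\tau_{j+1}]$. Hence $(N_j+1)\Delta_j\ge\varepsilon R$.

Since $\sum\Delta_j\le R$, we get $G\le R$. Cauchy–Schwarz also gives $G\sqrt{\varepsilon R}\le\sqrt{(N+n)R}$. Now use $\mathbb EN\le cn$ and Jensen's inequality. No step used the range of the last table. □

### B.5 The tradeoff: Theorem 1 and Corollary 1

Constants in this subsection may depend on $\alpha$.

**Lower bound.** If $M<18/\alpha^2$, the claimed order is constant, and at least one query is needed. Otherwise put $\ell'=\min\{L,\lfloor\alpha^2M/9\rfloor\}=\Theta(\ell)$. Fix the first $L-\ell'$ tables to the values most favourable to the algorithm. By Proposition 1, it traces the remaining chain with probability at least $\alpha$.

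If $R\ge\ell'$, then $\ell'<L$. So $Q\ge\ell'=\Omega(M)$ and $S=O(1)$, as required. If $R<\ell'$, Proposition 1 gives $Q\ge\alpha M\ell'/(2R)$. This suffices when $s=\min\{R,\ell'/R\}$ is bounded.

For large $s$, take the admissible parameters
$$\varepsilon=\tfrac1{10},\qquad k=\lfloor s^{1/20}\rfloor,\qquad m=k^3,\qquad c=\ln k.$$
Put $L_0=k^8w+2\le3k^8R\le\ell'$. The chain contains $J=\lfloor\ell'/L_0\rfloor$ disjoint blocks of $L_0$ tables. One of them receives at most $Q/J$ queries in expectation.

Abort the algorithm before it exceeds $2Q/(\alpha J)$ queries in that block, and fix the other tables favourably. The result traces a chain of length $L_0$ in $R$ rounds with probability at least $\alpha/2$.

For that chain, $n=k^8$ and $e^H\le k^3$. Since $R/M\le k^{-20}$, we have $\eta=O(k^{-3})$. The left side of (2) is then $\Omega(k^5)$, while the right side is $O(k^4\sqrt{\ln k})$. So for large $k$ the budget hypothesis of Corollary 2 must fail:
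$$\frac{2Q}{\alpha J}>0.9\,k^8M\ln k.$$
This gives $Q=\Omega(M(\ell'/R)\ln s)$, which is the claimed order.

**Upper bound.** Put $\delta=(\frac12-\alpha)/3$ and $\ell''=\min\{L,\lceil M\ln(1/\delta)\rceil+1\}=\Theta(\ell)$. The path from address $1$ at position $L-\ell''$ has joined the chain by position $L-1$, except with probability $\delta$. So it suffices to trace a chain of length $\ell''$. If $R\ge\ell''$, follow it directly with $O(M)$ queries.

Otherwise $R=O(M)$. By Lemma 2, a launch of size $K$ run for $R$ rounds has expected cost at most
$$R+K+2M\ln\Big(1+\frac{KR}{2M}\Big).$$
So Enumerate always traces the chain, at expected cost $O(MS\ln(1+R))$.

Next let $K=\lceil CMS/R\rceil$ for a large constant $C$. If $K\ge M$, then $R=O(S)$ and Enumerate already meets the bound. Otherwise put $d=\lfloor R/2\rfloor\ge1$, and launch $K$ walkers at every multiple of $d$ for $2d$ rounds. The expected cost is $O(MS\ln(1+S))$.

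The launch at $0$ reads the chain in tables $1,\dots,2d$. The launch at $jd$ reads it in tables $(j+1)d+1,\dots,(j+2)d$, provided that a walker joins it within $d$ steps.

The chain's address at a launch position is independent of the later tables. If it is not a starting address, the chain and the walkers form $K+1$ exchangeable paths. The chain is then alone after $d$ steps with probability at most
$$\frac{1+2M/d}{K+1}=O\Big(\frac1{CS}\Big).$$
There are $O(S)$ launches. For large $C$, all the needed ones succeed except with probability $\delta$.

Use the cheaper strategy, and abort it at $1/\delta$ times its expected cost. The total error is at most $3\delta$. □

**Proof of Corollary 1.** Let $M/\ell\le B\le M\ell$. Put $x=B\ell/M$, $y=M\ell/B$, $g=\ln(2+\min\{x,y\})$ and $R_0=\sqrt{yg}$. Then $\ell/R_0=\sqrt{x/g}=\Omega(1)$, so $R_1=\min\{\lceil R_0\rceil,L-1\}=\Theta(R_0)$. Theorem 1 gives
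$$Q_\alpha(M,L,R_1)=\Theta(M\sqrt{xg})=\Theta(BR_0).$$
Splitting each round of an optimal algorithm into batches of size $B$ uses at most $R_1+Q_\alpha/B=O(R_0)$ rounds. Conversely, a width-$B$ algorithm with $R\le R_1$ rounds needs $BR\ge Q_\alpha(M,L,R_1)$.

For $B\le M/\ell$, the lower bound follows by monotonicity in $B$. The upper bound follows by walking through the last $\ell''$ tables. □

### B.6 The sharp threshold: Theorem 2

Put $\nu=\min\{\beta,(1-\beta)/2\}$, so that $\kappa=\min\{2\beta,\,1-\beta-\nu\}$.

**Lower bound.** Suppose that for some $\gamma\in(0,\kappa)$, a budget of $(\kappa-\gamma)ML\ln L/R$ gives accuracy $\frac12+\alpha$ for infinitely many $L$. By Proposition 1, the tracing probability is eventually at least $\alpha$. Take
$$c=(\kappa-\gamma/2)\ln L,\qquad k=\lfloor R/\ln^2L\rfloor,\qquad m=R^3.$$
Fix $\varepsilon$ small in terms of $\beta$ and $\gamma$. For large $L$:

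- the parameters are admissible, because $\kappa\le2\beta$;
- the budget is at most $(1-\varepsilon)cnM$;
- $H\le(\kappa-\gamma/4)\ln L$;
- $\eta=o(1)$, because $M\ge L^{10}$.

The left side of (2) is then at least $L^{1-\beta-\kappa+\gamma/4-o(1)}\ge L^{\nu+\gamma/4-o(1)}$. The right side is $L^{\nu+o(1)}$, a contradiction.

**Upper bound.** We use at most two launch sizes. Consider the event that $|X_v/M-z_v|\le1/L$ for both sizes, every starting position and every $v$. By Lemma 2(iii) and Chebyshev's inequality, it fails with probability at most $8L^6/M=o(1)$. On this event a launch of $r$ rounds costs at most $M(1+\sum_{v<r}z_v)$. We compute costs on this event, and abort any run that would exceed them.

By Lemma 2(i), a launch of size $M$ run for at most $R$ rounds costs at most $(2\beta+o(1))M\ln L$. Enumerate uses $\lceil L/R\rceil$ such launches. This proves the bound for $\beta\le1/4$.

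Now let $\beta>1/4$, so that $\kappa=1-\beta-\nu<2\beta$. Fix a small $\varepsilon<\nu$ with $\kappa+2\varepsilon<2\beta$, and put
$$K=\lceil ML^{\kappa/2+\varepsilon}/R\rceil,\qquad u=\lceil\varepsilon R\rceil,\qquad d=R-2u.$$
Then $z_0=o(1)$. For $u\le r\le R$, Lemma 2(i) gives
$$\sum_{v=1}^rz_v=(\kappa+2\varepsilon+o(1))\ln L.$$

*Sample.* Launch $K$ walkers at every multiple of $d$ for $d+u$ rounds. The cost is at most
$$\frac{\kappa+2\varepsilon+o(1)}{1-2\varepsilon}\cdot\frac{ML\ln L}{R}.\tag{7}$$
The launch at $0$ reads the chain in tables $1,\dots,d+u$. The launch at $jd$ is responsible for the stretch of tables $jd+u+1,\dots,(j+1)d+u$, truncated at $L$. It reads the chain there unless it *misses*, meaning that no walker joins the chain within $u$ steps.

Condition on the paths of this launch's walkers. Until the chain joins them, it uses entries that they do not use, so its steps are uniform. The miss probability is therefore at most
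$$\mathbb E\prod_{v=1}^u\Big(1-\frac{X_v}{M}\Big)\le\exp\Big(-\sum_{v=1}^uz_v\Big)+\frac{2u^2}{\sqrt M}=L^{-\kappa-2\varepsilon+o(1)}.$$
The expected number of misses is at most $L^{\nu-2\varepsilon+o(1)}$. With probability $1-o(1)$, there are at most $g=\lfloor L^{\nu-\varepsilon}\rfloor$ of them.

*Repair.* There are $u$ rounds left. Put $\Delta=\lfloor u/g\rfloor$, which is at least $1$ for large $L$ because $\nu\le\beta$. While the chain is untraced, its head lies in a missed stretch. Read the chain throughout that stretch in $\Delta$ rounds, using launches of size $M$ spaced $\Delta$ apart.

At most $g$ repairs are needed, and they fit in the remaining rounds. Each costs $O(\lceil d/\Delta\rceil M\ln L)=O_\varepsilon(gM\ln L)$. Since $2\nu\le1-\beta$, their total cost is $O_\varepsilon(g^2M\ln L)=o(ML/R)$.

The chain is thus traced with probability $1-o(1)$ at cost (7). Letting $\varepsilon\to0$ completes the proof. □
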